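# Turnover Beats the Curse of Dimensionality for Anonymous Targets with Strictly Log-Concave Cell Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension-free guarantees for the variable target Markov random field scalable particle filter (VT-MRF-SPF) require weak interactions. We replace this requirement by turnover, in a model of indistinguishable targets that enter, move over a finite network of cells, and leave. Interactions and observations act through potentials of the cell counts. We assume a fixed but arbitrarily small amount of turnover, and potentials that are uniformly strictly log-concave. The exact filter then forgets each initial target exponentially fast in global total variation, with constants independent of the size of the network and of the data. Suppose also that cells have bounded capacity. On networks of subexponential growth, the bias of the VT-MRF-SPF recursion then decays exponentially away from recent cluster boundaries, at any interaction strength. On every network, a fixed-lag filter with $N$ particles attains error $2/\sqrt N$ for the whole field, at a cost per time step that is nearly linear in the size of the network. Conversely, admit any fixed potential on one or several cells that is not a product of one-cell log-concave functions. At some fixed turnover, even one-cell marginals then become NP-hard to approximate.

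**Keywords:** Markov random fields, variable number of targets, filter stability, curse of dimensionality, log-concavity.

## 1. Introduction

Subsection 1.1 gives the background, Subsection 1.2 describes the results, and Subsection 1.3 explains the layout.

### 1.1. Background and motivation

Many monitoring problems concern a changing number of similar objects, such as insects in a video or animals counted at survey sites. Khan et al. (2005) modelled such targets by independent motions, entries and exits, weighted by a Markov random field (MRF) that discourages overlap. The dimension of the filter grows with the scene, and the standard particle filter suffers from the curse of dimensionality (Bengtsson et al., 2008).

Rebeschini and van Handel (2015a) showed that resampling separately in small clusters gives local errors that do not depend on the dimension. Ning (2024) carried this idea to variable targets and time-evolving clusters with the VT-MRF-SPF. Both analyses use the Dobrushin comparison theorem. Assumption 3.1 of Ning (2024) requires the transition densities, the interaction functions and the probabilities of entry and exit patterns to be nearly constant. It excludes strong repulsion, and also the staying probabilities 0.9 and 0.95 used in that paper's experiments. Rebeschini and van Handel (2014) allow slow local dynamics but still need weak spatial coupling. The twisted filter of Ning (2026) leaves the clustering bias unchanged. Some structure is needed, because conditioning can create phase transitions (Rebeschini and van Handel, 2015b).

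The distinctive feature of Ning's model is that targets come and go. This suggests a question. For which interactions and sensors does an arbitrarily small rate of turnover make the exact filter stable, local and cheap to approximate?

In the tracking literature, Caron et al. (2011) prove stability for the Bernoulli and probability hypothesis density recursions. Oh et al. (2009) and Vo and Vo (2026) develop Markov chain samplers for multi-target posteriors. For count data, Sheldon and Dietterich (2011) introduced collective graphical models, and Singh et al. (2020) proposed a sliding-window variational approximation. To our knowledge, these works give no dimension-free bounds for the exact multi-target filter.

The closest mathematics is in sampling theory. When a cell holds at most one target, our path measure is a monomer–dimer model. That model has no phase transition (Heilmann and Lieb, 1972) and mixes rapidly (Jerrum and Sinclair, 1989). Chen and Gu (2024) and Chen, Chen and Zhang (2026) treat log-concave functions of a vertex degree. Our vertex weights couple an in-degree to an out-degree and are not of that form. After OpenAI (2026) showed how to count common bases of two matroids approximately, Chen and Liu (2026) gave a proof through a Bochner identity with upward and downward curvature. Lemma S1.3 below is an integer-lattice form of that identity, and the method goes back to Boudou et al. (2006). Polynomial-time offline sampling is to be expected from this line of work. Our concern is with bounds that do not grow with dimension or time.

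### 1.2. Our contributions

We study anonymous targets on a finite network, with uniformly strictly log-concave potentials of the cell counts. Turnover is measured by a constant $\Lambda$, which may be arbitrarily large. All bounds hold for every data record, however strong the repulsion and however sharp the sensors.

Theorem 3.2 shows that the effect of one initial target on the whole filter decays exponentially. The rate and the prefactor do not depend on the number of cells or targets.

The next two results also assume bounded cell capacity. Theorem 3.3 gives a time-uniform, dimension-free error bound for the VT-MRF-SPF recursion applied to the count field. Its bias term decays exponentially on networks of subexponential growth. Its sampling term needs entry and exit rates bounded away from zero and infinity. Theorem 3.4 concerns a new fixed-lag algorithm. On every network it attains the Monte Carlo rate for all bounded functions of the entire field, at nearly linear cost per time step.

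Theorem 3.5 is the converse. Unless NP = RP, a fixed potential on finitely many cells can be admitted at every turnover rate if and only if it is a product of one-cell log-concave functions.

The proofs rest on an exact representation in which part of the immigration is recorded as links from neighbouring cells. It produces curvature bounds that are uniform in the data. We combine these with exponential weights, in the manner of Combes and Thomas (1973) and Helffer and Sjöstrand (1994). The sampler is the field dynamics of Chen, Feng, Yin and Zhang (2021), analysed through entropic independence (Anari et al., 2022; Chen and Eldan, 2022).

Our model does not contain that of Ning (2024). We do not treat observations labelled by target, or persistent target states finer than the cell.

### 1.3. Organization of the paper

Section 2 describes the model. Section 3 states the assumption, the algorithms and the theorems. Section 4 gives examples. The supplementary material contains all proofs.

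## 2. Model description

We define the motion of the targets in Subsection 2.1 and the filter in Subsection 2.2. Throughout, $\mathbb N=\{0,1,\dots\}$.

### 2.1. Variable targets on a network

Let $V$ be the vertex set of a finite undirected graph with distance $d$. We call its elements cells. At step $t\ge1$, each target in cell $u$ moves to $v$ with probability $p_t(u,v)$, where $p_t(u,v)=0$ if $d(u,v)>1$. It leaves the system with probability
$$q_t(u)=1-\sum_v p_t(u,v).$$
A Poisson number of targets with mean $b_t(v)$ then enters each cell $v$. All these choices are independent.

Let $X_t\in\mathbb N^V$ be the vector of counts, with $X_0=x$, and let $\mathsf P_t$ be the corresponding prediction operator.

### 2.2. Interactions, observations and the filter

Targets in one cell interact through a function $\widetilde f_t^v(n)$ of their number. The cell produces an observation $y_t^v$ with density $g_t^v(y\mid n)$. We fix the data and define the potential
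$$w_t^v(n)=\widetilde f_t^v(n)\,g_t^v(y_t^v\mid n).$$
A missing observation corresponds to $g_t^v=1$.

As in Ning (2024), the interaction enters in the correction step. The operator $\mathsf C_t$ multiplies a measure by $\prod_v w_t^v(n^v)$ and normalizes it. The filter is
$$\pi_0^x=\delta_x,\qquad \pi_t^x=\mathsf C_t\mathsf P_t\pi^x_{t-1}.$$
We usually omit $x$. The smoothing law is the law of $(X_0,\dots,X_T)$ reweighted by $\prod_{t,v}w_t^v(X_t^v)$, and its last marginal is $\pi_T$. If $\widetilde f\equiv1$, these are the usual conditional laws of a hidden Markov model.

## 3. Main results

Subsections 3.1–3.3 give the notation, the assumption and the algorithms. The four theorems follow in Subsections 3.4–3.7.

### 3.1. Graphical notations and distances

For nonempty $J\subseteq V$, let $J^r=\{v:d(v,J)\le r\}$. Define
$$\|\rho-\rho'\|_J=\sup_h|\rho(h)-\rho'(h)|,\qquad |||\rho-\rho'|||_J=\sup_h\big[\mathbb E|\rho(h)-\rho'(h)|^2\big]^{1/2}.$$
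The suprema are over functions with $|h|\le1$ that depend only on the coordinates in $J$. The second distance is used for random measures. We drop the subscript when $J=V$. Unit vectors are written $\mathbf 1_v$.

### 3.2. Assumption

A function $w:\mathbb N\to[0,\infty)$ is *$\kappa$-log-concave* if its support is a nonempty interval and
$$w(n)\,w(n+2)\le(1-\kappa)\,w(n+1)^2\qquad\text{for all }n.$$
It is *log-concave* if this holds with $\kappa=0$.

**Assumption 3.1.** There are constants $\Lambda\in(0,\infty)$ and $\kappa\in(0,1]$ and an integer $M\ge1$ such that, for all $t$:

1. *Turnover.* All $q_t(u)$ and $b_t(v)$ are positive, and every row sum and column sum of the matrix $p_t(u,v)/(q_t(u)b_t(v))$ is at most $\Lambda$.
2. *Log-concavity.* Every $w_t^v$ is $\kappa$-log-concave.
3. *Capacity.* Every $w_t^v$ vanishes above $M$, and $x^v\le M$ for all $v$.

No relation between the three constants is required. We set
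$$\epsilon=\frac1{2\Lambda},\qquad \Theta=1+\Lambda\Big(2M+\frac1\kappa\Big),\qquad \gamma=\frac{2\Lambda}{\Theta}=\frac1{M+\epsilon+1/(2\kappa)},\qquad \theta=\frac1{8M\Theta},$$
and define $\eta>0$ by $\sinh^2\eta=1/(2\Theta)$.

### 3.3. Algorithms

**The VT-MRF-SPF recursion.** Let $\mathcal B_t$ be a deterministic partition of $V$ into clusters at each time $t$. The operator $\mathsf B_t$ replaces a measure by the product of its cluster marginals. The operator $\mathsf S^N$ replaces it by the empirical measure of $N$ independent samples. Starting from $\delta_x$, the cluster filter and its particle version are
$$\widetilde\pi_t=\mathsf C_t\mathsf B_t\mathsf P_t\widetilde\pi_{t-1},\qquad \widehat\pi_t=\mathsf C_t\mathsf B_t\mathsf S^N\mathsf P_t\widehat\pi_{t-1}.$$
If all particle weights in a cluster vanish, that cluster is declared empty.

**Link measures.** Define
$$\psi(n,o)=\frac{d^o}{d\xi^o}\Big[(1+\xi)^ne^{\epsilon\xi}\Big]_{\xi=0}>0.$$
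Consider a set of sites $z=(t,v)$ with $0\le t\le T$. Each site carries a $\kappa$-log-concave function $W_z$ that vanishes above $M$. Consider also a set of directed edges $e$, each from some site $(t-1,u)$ to some site $(t,v)$ with $d(u,v)\le1$, and each with an activity $\lambda_e>0$.

A configuration gives each site a count $n_z\in\mathbb N$ and each edge a number of links $\ell_e\in\mathbb N$. Given offsets $i_z^0,o_z^0\in\mathbb N$ with $i_z^0\le\max\operatorname{supp}W_z$, put
$$i_z=i_z^0+\sum_{e\text{ into }z}\ell_e,\qquad o_z=o_z^0+\sum_{e\text{ out of }z}\ell_e.$$
With $1/k!=0$ for $k<0$, the *link measure* is
$$\mu(n,\ell)\propto\prod_z\frac{W_z(n_z)\,\psi(n_z,o_z)}{(n_z-i_z)!}\prod_e\frac{\lambda_e^{\ell_e}}{\ell_e!}.\tag{1}$$

Let $\bar\mu$ be its $\ell$-marginal, and let $\Phi_z(i,o)=\sum_nW_z(n)\psi(n,o)/(n-i)!$. For an edge $e$ from $z$ to $z'$, define
$$\Pi_e(\ell)=\frac{(\ell_e+1)\bar\mu(\ell+\mathbf 1_e)}{\bar\mu(\ell)}=\lambda_e\,\frac{\Phi_z(i_z,o_z+1)}{\Phi_z(i_z,o_z)}\,\frac{\Phi_{z'}(i_{z'}+1,o_{z'})}{\Phi_{z'}(i_{z'},o_{z'})}.\tag{2}$$

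The link measure *of the model* has all sites, zero offsets, and an edge from $(t-1,u)$ to $(t,v)$ whenever $p_t(u,v)>0$. Its parameters are
$$b_t'(v)=b_t(v)-\epsilon\sum_u\frac{p_t(u,v)}{q_t(u)},\qquad \lambda_e=\frac{p_t(u,v)}{q_t(u)b'_t(v)},\qquad W_{(t,v)}(n)=w_t^v(n)\big(b'_t(v)q_{t+1}(v)\big)^n.\tag{3}$$
Here $q_{T+1}$ is read as $1$, and $W_{(0,v)}$ is the indicator of $x^v$. Since $b_t'\ge b_t/2$, the activities into any site sum to at most $2\Lambda$, and so do those out of it. By Lemma S1.2, the $n$-marginal of this measure is exactly the smoothing law.

For an integer $r\ge1$, define the window
$$U=\{(t,v):\max(0,T-r)\le t\le T,\ v\in J^r\}.$$
Let $\mu_U$ be the link measure with parameters (3) on the sites and edges inside $U$.

**Algorithm 1 (the link filter).** At time $T$, generate $N$ independent particles as follows, with $\Pi_e$ computed for $\mu_U$.

1. Start with no links.
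2. Repeat $r$ times:
   - (a) Delete each link independently with probability $\theta$, and freeze the others.
   - (b) For a duration $r$, add a link on each edge $e$ at rate $\theta\Pi_e(\ell)$, and delete each unfrozen link at rate $1$. Here $\ell$ counts all links present. Then unfreeze all links.
3. For each $z\in\{T\}\times J$, draw $n_z$ independently with probability proportional to $W_z(n)/(n-i_z)!$.

The output $\check\pi_T$ is the empirical measure of the particles. Only the last $r+1$ steps of data are stored.

### 3.4. Filter stability

**Theorem 3.2.** *Assume parts 1 and 2 of Assumption 3.1, and let $\varrho=2\Lambda/(2\Lambda+\kappa)$. For all $T\ge1$, all $x\in\mathbb N^V$ and all bounded $h$,*
$$\sum_{v\in V}\big(\pi_T^{x+\mathbf 1_v}(h)-\pi_T^x(h)\big)^2\le2\Lambda\,\varrho^{T-1}\operatorname{Var}_{\pi_T^x}(h).$$
*Consequently $\|\pi_T^x-\pi_T^{x'}\|\le\sqrt{2\Lambda}\,\varrho^{(T-1)/2}\,|x-x'|_1$.*

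The last distance is taken over the whole field. No capacity bound is needed, and the motion of a single target need not mix.

### 3.5. Bias and error bounds for the VT-MRF-SPF

Put
$$D=(r+1)\operatorname{card}(J^{r+1}),\qquad \delta_r(J)=8M\Theta\sqrt{D\operatorname{card}(J)}\;e^{-\eta(r-1)}.$$

**Theorem 3.3.** *Let Assumption 3.1 hold and let $r\ge1$. Suppose that $J^{r+2}$ lies in a single cluster of $\mathcal B_t$ for each $t$ with $\max(1,T-r)\le t\le T$. Then*
$$\|\widetilde\pi_T-\pi_T\|_J\le2\delta_r(J).$$
*Suppose also that $q_t\ge\iota$ and $\iota\le b_t\le1/\iota$ for some $\iota\in(0,1]$, and that $\operatorname{card}(B^1)\le\Delta$ for every cluster $B$. Then*
$$|||\widehat\pi_T-\pi_T|||_J\le2\delta_r(J)+\frac{e^{C\Delta(r+1)}}{\sqrt N},$$
*where $C$ depends only on $\iota$ and $M$.*

Neither bound involves $T$ or $\operatorname{card}(V)$. If balls grow subexponentially, then $\delta_r(J)$ decays exponentially in $r$. Only the last $r+1$ partitions matter for the bias.

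### 3.6. Error and cost of the link filter

We count real arithmetic operations and standard random variates at unit cost.

**Theorem 3.4.** *Under Assumption 3.1 there is $C=C(\Lambda,\kappa,M)$ such that, for all $T,N,r\ge1$ and all $J$,*
$$|||\check\pi_T-\pi_T|||_J\le\frac1{\sqrt N}+C\operatorname{card}(J^{r+1})\,e^{-r/C}.$$
*After one pass over the parameters needed for the window, the expected cost at time $T$ is at most $CNr^3\operatorname{card}(J^{r+1})$.*

*In particular, on any network, taking $J=V$ and $r$ of order $\log(2N\operatorname{card}V)$ gives*
$$\sup_T|||\check\pi_T-\pi_T|||\le\frac2{\sqrt N},$$
*with expected cost $O\big(N\operatorname{card}(V)\log^3(2N\operatorname{card}V)\big)$ per time step in addition to that pass.*

On networks of polynomial growth, a set $J$ of bounded size needs only $r=O(\log 2N)$. The cost for that set is then independent of $\operatorname{card}(V)$.

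The constant $C$ contains the factor $\theta^{-\Theta}$ and is large when turnover is slow. The end of Subsection S2.3 gives a variant whose cost is quadratic in $D$ but polynomial in $M$ and $\Theta$.

### 3.7. A converse

Fix a nonzero function $w:\{0,\dots,M\}^k\to\mathbb Q_{\ge0}$. A *$w$-model* starts from a model that satisfies Assumption 3.1. At each time, its correction weight is further multiplied by $w(X_t^{v_1},\dots,X_t^{v_k})$ for some disjoint $k$-tuples of distinct cells. The resulting weight must not vanish identically.

**Theorem 3.5.** *There is a universal constant $\varepsilon_0>0$ such that the following holds.*

*(a) If $w$ is a product of $k$ log-concave functions of one variable, then every $w$-model satisfies Assumption 3.1 with the same constants.*

*(b) Otherwise there are constants $\Lambda,\kappa,T$, depending only on $w$, with the following property. Unless NP = RP, no randomized polynomial-time algorithm returns, for every $w$-model with these constants, an estimate $\pi'$ with $|||\pi'-\pi_T|||_{\{v\}}\le\varepsilon_0$ for all $v$. This holds already on networks of bounded degree.*

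Part (b) applies, for example, to an arbitrarily weak interaction between two different cells.

## 4. Examples

This section lists potentials covered by the theorems and shows that the order of $\eta$ cannot be improved.

### 4.1. Interactions and sensors

A $\kappa$-log-concave function times a log-concave function is $\kappa$-log-concave, unless the product is zero. Strictness may therefore come from either the interaction or the sensor.

| Source of strictness | Function of $n$ | $\kappa$ |
|---|---|---|
| Pairwise repulsion, $c>0$ | $e^{-cn(n-1)/2}$ | $1-e^{-c}$ |
| A cell with $M$ places | $M(M-1)\cdots(M-n+1)$ | $1/M$ |
| Gaussian sensor, $c\ne0$ | $e^{-(y-cn)^2/2\sigma^2}$ | $1-e^{-c^2/\sigma^2}$ |

Binomial under-reporting, Poisson counts with mean $c_0+c_1n$, and presence–absence records with independent detections all have log-concave likelihoods. When $M=1$, every one-cell sensor is allowed.

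Suppose that cells have $M$ places, that $p_t$ has column sums at most one, and that $q_t\equiv q$ and $b_t\equiv qM/2$. We may take $\Lambda=2/(q^2M)$, so that $\Theta=1+6/q^2$. The length $1/\eta$ is then of the order of the mean lifetime $1/q$, whatever the value of $M$.

### 4.2. Sharpness of the decay rate

Take one cell, $M=\kappa=1$, and constant $p,q,b$, so that $\Lambda=p/(qb)$ and $\Theta=1+3\Lambda$. Let $w(0)=1$ and $w(1)=1/(p+qb)$. Up to normalization, a filter step is multiplication by
$$\begin{pmatrix}1&b\,w(1)\\ q&1\end{pmatrix}.$$
The eigenvalues are $1\pm(1+\Lambda)^{-1/2}$. Distinct filters therefore merge at an exponential rate asymptotic to $2\Lambda^{-1/2}$ as $\Lambda\to\infty$. This matches the order $\Theta^{-1/2}$ of $\eta$.

# Supplementary material

## S1. Preliminary proofs

We first record three properties of $\psi$ and derive the link representation.

**Lemma S1.1.** *For all $n,o\in\mathbb N$:*

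*(a) $\psi(n+1,o)=\psi(n,o)+o\,\psi(n,o-1)$;*

*(b) $\epsilon\le\psi(n,o+1)/\psi(n,o)\le n+\epsilon$;*

*(c) $\psi(n,o)\psi(n,o+2)\le\psi(n,o+1)^2$.*

*Proof.* Part (a) is Leibniz's rule.

Differentiating once gives $\psi(n,o+1)=\epsilon\psi(n,o)+n\psi(n-1,o)$. By (a), $\psi(n-1,o)\le\psi(n,o)$. This proves (b).

By Rolle's theorem, the $o$-th derivative of $(1+\xi)^ne^{\epsilon\xi}$ is $e^{\epsilon\xi}$ times a polynomial with only real roots. Its logarithm is therefore concave near $0$, which is (c). ∎

**Lemma S1.2.** *The $n$-marginal of the link measure with parameters (3) is the smoothing law.*

*Proof.* Fix a step and omit its index. For formal variables $\zeta_v$, put $\xi_u=\sum_vp(u,v)\zeta_v/q(u)$. Given the previous counts $n$, the next counts have generating function
$$\prod_u\big(q(u)(1+\xi_u)\big)^{n_u}\prod_ve^{b(v)(\zeta_v-1)}=e^{-\sum_vb(v)}\prod_uq(u)^{n_u}(1+\xi_u)^{n_u}e^{\epsilon\xi_u}\prod_ve^{b'(v)\zeta_v}.$$
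Write $(1+\xi)^ne^{\epsilon\xi}=\sum_o\psi(n,o)\xi^o/o!$, and expand $\xi_u^o$ by the multinomial theorem. The coefficient of $\prod_v\zeta_v^{n'_v}$ is
$$e^{-\sum_vb(v)}\sum_\ell\ \prod_uq(u)^{n_u}\psi(n_u,o_u)\prod_e\frac{\lambda_e^{\ell_e}}{\ell_e!}\prod_v\frac{b'(v)^{n'_v}}{(n'_v-i_v)!}.$$
Multiplying over the steps and inserting the potentials gives (1). ∎

For the rest of this section, $\mu$ is an arbitrary link measure, and $\Omega$ is its finite support. Put $m_z=\min\operatorname{supp}W_z$ and $\beta_z=n_z-i_z$. On integer configurations $\omega=(n,\ell)$, write $\mu=A^+A^-$, where
$$A^+\propto\prod_zW_z(n_z)\psi(n_z,o_z)\prod_e\frac1{\ell_e!},\qquad A^-=\prod_z\frac{\mathbf 1\{n_z\ge m_z\}}{\beta_z!}\prod_e\lambda_e^{\ell_e}.$$
We set $A^+=0$ if any coordinate is negative.

We use one *move* for each site and each edge. The move $z$ raises $n_z$ by one, and the move $e$ lowers $\ell_e$ by one. Write $\omega+a$ for the result of a move $a$, and $\omega-a$ for the result of its inverse.

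The set $\{A^->0\}$ is stable under moves, and each $W_z$ is supported on an interval. This gives the following property.

(★) If moves lead from $\omega$ to $\omega'$ and $A^-(\omega)A^+(\omega')>0$, then $\omega$, $\omega'$ and all intermediate configurations lie in $\Omega$.

For $\omega\in\Omega$, define
$$c_a^\pm=\frac{A^\pm(\omega\pm a)}{A^\pm(\omega)},\qquad H^\pm_{aa'}=c_a^\pm c_{a'}^\pm-\frac{A^\pm(\omega\pm a\pm a')}{A^\pm(\omega)},$$
$$\nabla_a^\pm\phi=\phi(\omega\pm a)-\phi(\omega),\qquad L_a\phi=c_a^+\nabla_a^+\phi+c_a^-\nabla_a^-\phi.$$
By (★), values of $\phi$ outside $\Omega$ always have coefficient zero.

We have $\mu(\omega)c_a^+(\omega)=\mu(\omega+a)c_a^-(\omega+a)$. Hence, with either sign,
$$-\mathbb E[F\,L_a\phi]=\mathbb E[c_a^\pm\,\nabla_a^\pm F\,\nabla_a^\pm\phi].\tag{S1}$$
The generator $L=\sum_aL_a$ is irreducible on $\Omega$. Indeed, one can delete all links and then lower each $n_z$ to $\max(m_z,i_z^0)$.

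The next lemma is the Bochner identity credited in Subsection 1.1. We need it separately for each pair of moves.

**Lemma S1.3.** *For all moves $a,a'$ and all $\phi$,*
$$\mathbb E[L_a\phi\,L_{a'}\phi]\ge\mathbb E[H^+_{aa'}\nabla_a^+\phi\,\nabla_{a'}^+\phi]+\mathbb E[H^-_{aa'}\nabla_a^-\phi\,\nabla_{a'}^-\phi].$$

*Proof.* Put $Q(\omega)=A^+(\omega+a+a')A^-(\omega)$. Expand $\mu\,L_a\phi\,L_{a'}\phi$ into four products of gradients, and subtract the two terms on the right. The remaining coefficients are
$$Q(\omega),\qquad Q(\omega-a-a'),\qquad Q(\omega-a'),\qquad Q(\omega-a)$$
for the sign patterns $++$, $--$, $+-$ and $-+$, respectively. By (★), we may shift the summation variable in each term. The total coefficient of $Q(\omega)$ is then
$$\big[\nabla^+_a\phi(\omega+a')-\nabla^+_a\phi(\omega)\big]\big[\nabla^+_{a'}\phi(\omega+a)-\nabla^+_{a'}\phi(\omega)\big].$$
The two brackets are equal, so their product is nonnegative. ∎

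By the product form of $A^\pm$, both matrices $H^\pm$ are block diagonal. The block $H_z^+$ involves $z$ and the edges out of $z$. The block $H_z^-$ involves $z$ and the edges into $z$. We write $H[y]$ for a quadratic form.

Let $\alpha_z=\psi(n_z,o_z-1)/\psi(n_z,o_z)$, with $\alpha_z=0$ if $o_z=0$. Let $\lambda_z=\mathbf 1\{n_z>m_z\}$.

**Lemma S1.4.** *For $e$ out of $z$, we have $c_e^+=\ell_e\alpha_z$. For every vector $y$,*
$$H_z^+[y]\ge\gamma\sum_{e\text{ out of }z}c_e^+y_e^2\qquad\text{and}\qquad H_z^+[y]\ge\kappa\,\frac{(c_z^+y_z)^2}{1+o_z\alpha_z}.\tag{S2}$$
*In the block $H_z^-$, we have $c_a^-=\lambda_a\beta_z$ and $H^-_{aa'}=\beta_z\lambda_a\lambda_{a'}$, except for an additional nonnegative term in the entry $zz$.*

*Proof.* **Step 1.** Each inverse move in the block $H_z^-$ lowers $\beta_z$ by one. The one-step ratios of $A^-$ are therefore $\lambda_a\beta_z$. The two-step ratios are $\lambda_a\lambda_{a'}\beta_z(\beta_z-1)$, except that the ratio for $zz$ may instead be zero. This proves the last claim.

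**Step 2.** Omit the index $z$ from $n,o,\alpha,W$. Put
$$\rho=\frac{W(n+1)}{W(n)},\qquad \rho'=\frac{W(n+2)}{W(n)},\qquad \alpha'=\frac{\psi(n,o-2)}{\psi(n,o)}.$$
If $o\le1$, set $\alpha'=\alpha^2$. In that case $\alpha'$ has coefficient zero in the ratios below. Log-concavity and Lemma S1.1 give
$$\rho^2-\rho'\ge\kappa\rho^2,\qquad \frac{\alpha}{M+\epsilon}\le\alpha'\le\alpha^2.$$

By Lemma S1.1(a), $c_z^+=\rho(1+o\alpha)$ and $c_e^+=\ell_e\alpha$. The two-step ratios of $A^+$ for the pairs $zz$, $ze$ and $ee'$ are, respectively,
$$\rho'\big(1+2o\alpha+o(o-1)\alpha'\big),\qquad \rho\,\ell_e\big(\alpha+(o-1)\alpha'\big),\qquad \ell_e\big(\ell_{e'}-\mathbf 1\{e=e'\}\big)\alpha'.$$

**Step 3.** Treat the offset as one more edge with $\ell_e=o_z^0$ and $y_e=0$, so that $\sum_e\ell_e=o$. Put $\bar y=\rho y_z$. Substitution gives
$$H_z^+[y]=(\alpha^2-\alpha')\Big(\sum_e\ell_e(y_e+\bar y)\Big)^2+\alpha'\sum_e\ell_e(y_e+\bar y)^2+(\rho^2-\rho')\big(1+2o\alpha+o(o-1)\alpha'\big)y_z^2.$$
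All three terms are nonnegative, and the last is at least $\kappa(1+2o\alpha)\bar y^2$. This gives the second bound in (S2). It also gives
$$H_z^+[y]\ge\alpha\sum_e\ell_e\Big(\frac{(y_e+\bar y)^2}{M+\epsilon}+2\kappa\bar y^2\Big)\ge\gamma\,\alpha\sum_e\ell_ey_e^2,$$
where the last step is the Cauchy–Schwarz inequality. ∎

We now turn curvature into variance bounds. Given positive site weights $s_z$, give each edge the weight of the site it leaves. By reversibility, we may define
$$\mathcal D_s(F)=\sum_es_e\,\mathbb E[c_e^+(\nabla_e^+F)^2]=\sum_es_e\,\mathbb E[c_e^-(\nabla_e^-F)^2].$$

**Proposition S1.5.** *Every link measure satisfies (a)–(c), whatever its activities.*

*(a) If $F$ depends only on $\ell$, then $\operatorname{Var}F\le\Theta\sum_e\mathbb E[\ell_e(\nabla_e^+F)^2]$.*

*(b) If $F$ depends only on $n$, then $\operatorname{Var}F\le\kappa^{-1}\sum_z\mathbb E[(1+o_z\alpha_z)(\nabla_z^+F)^2]$.*

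*(c) For real numbers $y_z$, $\operatorname{Var}(\sum_zy_z\beta_z)\le\sum_zy_z^2\,\mathbb E\beta_z$.*

*(d) Suppose that the activities into each site sum to at most $2\Lambda$, and that $\log s$ changes by at most $2\eta$ along each edge. If $F$ and $G$ depend only on $\ell$, then*
$$|\operatorname{Cov}(F,G)|\le\frac2\gamma\sqrt{\mathcal D_s(F)\,\mathcal D_{1/s}(G)}.$$

*Proof.* **Step 1.** By irreducibility, we can solve $-L\phi=F-\mathbb EF$. Lemma S1.3 gives
$$\operatorname{Var}F=\mathbb E(L\phi)^2\ge\sum_z\mathbb E\,H_z^+[\nabla^+\phi]+\sum_z\mathbb E\,H_z^-[\nabla^-\phi].\tag{S3}$$
Every term on the right is nonnegative by Lemma S1.4. By (S1), we also have
$$\operatorname{Var}F=\sum_a\mathbb E[c_a^\pm\nabla_a^\pm F\,\nabla_a^\pm\phi].\tag{S4}$$

For (a), equations (S2) and (S3) give $\gamma\mathcal D_1(\phi)\le\operatorname{Var}F$. Equation (S4) gives $(\operatorname{Var}F)^2\le\mathcal D_1(F)\mathcal D_1(\phi)$. Hence $\operatorname{Var}F\le\gamma^{-1}\mathcal D_1(F)$. Now use $c_e^+\le\ell_e/\epsilon$ and $1/(\gamma\epsilon)=\Theta$.

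For (b), the Cauchy–Schwarz inequality in (S4) gives
$$(\operatorname{Var}F)^2\le\Big(\sum_z\mathbb E\big[(1+o_z\alpha_z)(\nabla_z^+F)^2\big]\Big)\Big(\sum_z\mathbb E\,\frac{(c_z^+\nabla_z^+\phi)^2}{1+o_z\alpha_z}\Big).$$
The last factor is at most $\kappa^{-1}\operatorname{Var}F$, by (S2) and (S3).

For (c), put $\Sigma_z=\sum_a\lambda_a\nabla_a^-\phi$, with the sum over the block $H_z^-$. For $F=\sum_zy_z\beta_z$, equation (S4) reads $\operatorname{Var}F=-\sum_zy_z\mathbb E[\beta_z\Sigma_z]$. Equation (S3) gives $\sum_z\mathbb E[\beta_z\Sigma_z^2]\le\operatorname{Var}F$. The Cauchy–Schwarz inequality proves (c).

**Step 2.** For (d), let $L^s=\sum_as_aL_a$, and put
$$\Sigma'_z=\sum_{e\text{ into }z}\lambda_e\Big(\frac{s_e}{s_z}-1\Big)\nabla_e^-\phi.$$
Multiply the inequality of Lemma S1.3 by $s_a$ and sum over $a,a'$. The weight is constant on each block $H_z^+$, so Lemma S1.4 gives
$$\mathbb E[L\phi\,L^s\phi]\ge\gamma\mathcal D_s(\phi)+\sum_zs_z\,\mathbb E[\beta_z\Sigma_z(\Sigma_z+\Sigma_z')].$$

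We have $\Sigma(\Sigma+\Sigma')\ge-(\Sigma')^2/4$. Also $(s_e-s_z)^2\le4s_es_z\sinh^2\eta$ for $e$ into $z$. Hence, by the Cauchy–Schwarz inequality,
$$\frac{s_z(\Sigma_z')^2}4\le2\Lambda\sinh^2\eta\sum_{e\text{ into }z}s_e\lambda_e(\nabla_e^-\phi)^2.$$
Since $2\Lambda\sinh^2\eta=\gamma/2$, it follows that $\mathbb E[L\phi\,L^s\phi]\ge\frac\gamma2\mathcal D_s(\phi)$.

On the other hand, (S1) gives
$$\mathbb E[L\phi\,L^s\phi]=-\mathbb E[F\,L^s\phi]\le\sqrt{\mathcal D_s(F)\mathcal D_s(\phi)}.$$
Thus $\mathcal D_s(\phi)\le(2/\gamma)^2\mathcal D_s(F)$. Finally,
$$|\operatorname{Cov}(F,G)|=|\mathbb E[G\,L\phi]|\le\sqrt{\mathcal D_s(\phi)\mathcal D_{1/s}(G)}.\qquad∎$$

The next proposition shows that the law at the centre of a window is insensitive to the model outside it.

**Proposition S1.6.** *Let $\mu$ be a link measure in which the activities into each site sum to at most $2\Lambda$. Suppose that its sites, edges, parameters and offsets inside $U$ are those of $\mu_U$. Then the laws of $(n_{(T,v)})_{v\in J}$ under $\mu$ and $\mu_U$ are within $\delta_r(J)$ in the distance $\|\cdot\|$.*

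*Proof.* Call an edge *crossing* if exactly one of its endpoints is in $U$. For $\sigma\in[0,1]$, let $\mu_\sigma$ be obtained by multiplying the crossing activities by $\sigma$. Then $\mu_1=\mu$, and the marginal of $\mu_0$ on $U$ is $\mu_U$.

Let $h$ be a function of $(n_{(T,v)})_{v\in J}$ with $|h|\le1$, and put $F=\mathbb E[h\mid\ell]$. The counts are independent given $\ell$. Hence $F$ does not depend on $\sigma$, and it involves only the edges into $\{T\}\times J$. If $G$ is the total number of links on crossing edges, then
$$\frac d{d\sigma}\mathbb E_\sigma F=\frac1\sigma\operatorname{Cov}_\sigma(F,G).$$

Take $s_z=e^{2\eta l(z)}$, where $l(t,v)=\min\{r+1,\max(T-t,d(v,J))\}$. Edges into $\{T\}\times J$ have weight $e^{2\eta}$. Crossing edges have weight at least $e^{2\eta r}$, and they enter at most $D$ sites. Since $\beta_z\le M$, under $\mu_\sigma$ we have
$$\mathcal D_s(F)\le8\Lambda M\operatorname{card}(J)\,e^{2\eta},\qquad \mathcal D_{1/s}(G)\le2\sigma\Lambda MD\,e^{-2\eta r}.$$
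By Proposition S1.5(d), the absolute value of the derivative is at most
$$\frac{8\Lambda M}{\gamma\sqrt\sigma}\sqrt{D\operatorname{card}(J)}\;e^{-\eta(r-1)}.$$
Integrate over $\sigma\in(0,1]$ and use $16\Lambda M/\gamma=8M\Theta$. ∎

Finally, we analyse an idealized round of Algorithm 1. Delete each link of a sample from $\bar\mu$ with probability $\sigma$, and let $\ell^0$ be the links that remain. Given $\ell^0$, the deleted links have law
$$\bar\mu^{\ell^0,\sigma}(\ell)\propto\sigma^{|\ell|}\,\bar\mu(\ell^0+\ell)\prod_e\frac{(\ell^0_e+\ell_e)!}{\ell_e!}.$$
This is the $\ell$-marginal of a link measure with activities $\sigma\lambda_e$, in which $\ell^0$ has been added to the offsets.

An *ideal round* deletes links with probability $\theta$ and then adds an exact sample from $\bar\mu^{\ell^0,\theta}$. It preserves $\bar\mu$.

**Proposition S1.7.** *An ideal round multiplies the relative entropy $\operatorname{KL}(\,\cdot\mid\bar\mu)$ by at most $1-\theta^\Theta$.*

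*Proof.* By continuity, it suffices to treat an initial law $\nu$ with the same support as $\bar\mu$. Define $\nu^{\ell^0,\sigma}$ in the same way as $\bar\mu^{\ell^0,\sigma}$. Let $\mathsf m_e$ and $\mathsf m'_e$ be the means of $\ell_e$ under $\bar\mu^{\ell^0,\sigma}$ and $\nu^{\ell^0,\sigma}$. Edges with $\mathsf m_e=0$ are omitted. Put
$$I(\ell^0,\sigma)=\sum_e\Big(\mathsf m'_e\log\frac{\mathsf m'_e}{\mathsf m_e}-\mathsf m'_e+\mathsf m_e\Big).$$

**Step 1.** For positive $\zeta_e$, let $\Psi(\zeta)=\log\mathbb E\prod_e\zeta_e^{\ell_e/\Theta}$, with expectation under $\bar\mu^{\ell^0,\sigma}$. Under the correspondingly tilted law,
$$\zeta_e\zeta_{e'}\,\partial_e\partial_{e'}\Psi=\Theta^{-2}\operatorname{Cov}(\ell_e,\ell_{e'})-\Theta^{-1}\mathbf 1\{e=e'\}\,\mathbb E\ell_e.$$
Tilting changes only the activities. Proposition S1.5(a), applied to linear functions, therefore shows that this matrix is negative semidefinite. So $\Psi$ is concave, and $\Psi(\zeta)\le\Theta^{-1}\sum_e\mathsf m_e(\zeta_e-1)$.

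The variational formula for relative entropy, with $\zeta_e=\mathsf m'_e/\mathsf m_e$, gives
$$\operatorname{KL}(\nu^{\ell^0,\sigma}\mid\bar\mu^{\ell^0,\sigma})\ge\Theta^{-1}\sum_e\mathsf m'_e\log\zeta_e-\Psi(\zeta)\ge\Theta^{-1}I(\ell^0,\sigma).\tag{S5}$$

**Step 2.** Let $\nu_\sigma$ and $\bar\mu_\sigma$ be the laws of $\ell^0$. By the chain rule,
$$K(\sigma):=\operatorname{KL}(\nu\mid\bar\mu)-\operatorname{KL}(\nu_\sigma\mid\bar\mu_\sigma)=\sum_{\ell^0}\nu_\sigma(\ell^0)\operatorname{KL}(\nu^{\ell^0,\sigma}\mid\bar\mu^{\ell^0,\sigma}).$$
As $\sigma$ increases, each remaining link is deleted at rate $1/(1-\sigma)$. With $\varphi=\nu_\sigma/\bar\mu_\sigma$, differentiation gives
$$K'(\sigma)=\sum_{\ell^0,e}\frac{(\ell^0_e+1)\,\bar\mu_\sigma(\ell^0+\mathbf 1_e)}{1-\sigma}\Big[\varphi(\ell^0+\mathbf 1_e)\log\frac{\varphi(\ell^0+\mathbf 1_e)}{\varphi(\ell^0)}-\varphi(\ell^0+\mathbf 1_e)+\varphi(\ell^0)\Big].$$
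The binomial deletion probabilities give
$$\mathsf m_e=\frac\sigma{1-\sigma}\,\frac{(\ell^0_e+1)\,\bar\mu_\sigma(\ell^0+\mathbf 1_e)}{\bar\mu_\sigma(\ell^0)},$$
and the same formula holds for $\mathsf m'_e$ with $\nu_\sigma$. Hence, by (S5),
$$K'(\sigma)=\frac1\sigma\sum_{\ell^0}\nu_\sigma(\ell^0)I(\ell^0,\sigma)\le\frac\Theta\sigma K(\sigma).$$
It follows that $K(\theta)\ge\theta^\Theta K(1)=\theta^\Theta\operatorname{KL}(\nu\mid\bar\mu)$. The second half of the round cannot increase relative entropy. ∎

## S2. Proofs of the main theorems

### S2.1. Proof of Theorem 3.2

A $\kappa$-log-concave function is bounded, and truncating it above a large integer preserves $\kappa$-log-concavity. By dominated convergence, we may assume that the potentials have finite support. The capacity will not enter any estimate.

Fix $0\le t<T$ and a function $F$ of $X_{t+1}$. Let $\mathbb E^{t,x}$ refer to the link measure of the model on times $t,\dots,T$, started from $x$. Put $G(x)=\mathbb E^{t,x}F$. By (1), this measure is also the conditional law of the links and counts after time $t$, given $X_t=x$.

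**Step 1.** Let $z=(t,v)$, and put $\chi_v(x)=\mathbb E^{t,x}[1+o_z\alpha_z]\ge1$. We claim that
$$\sum_v\chi_v(x)\big(G(x+\mathbf 1_v)-G(x)\big)^2\le2\Lambda\operatorname{Var}^{t,x}F.\tag{S6}$$
We omit the superscripts in the rest of this step.

By Lemma S1.1(a), raising $x^v$ by one reweights the measure by $1+o_z\alpha_z$. Thus
$$G(x+\mathbf 1_v)-G(x)=\operatorname{Cov}(F,o_z\alpha_z)/\chi_v(x).$$
Write $z(e)$ for the site that an edge $e$ enters. We have $o_z\alpha_z=\sum_{e\text{ out of }z}c_e^+$. Edge moves leave $n$ unchanged, so reversibility gives $\mathbb E[c_e^+\mid n]=\lambda_e\mathbb E[\beta_{z(e)}\mid n]$. Therefore
$$\operatorname{Cov}(F,o_z\alpha_z)=\sum_{e\text{ out of }z}\lambda_e\operatorname{Cov}(F,\beta_{z(e)}),\qquad \chi_v(x)\ge\sum_{e\text{ out of }z}\lambda_e\,\mathbb E\beta_{z(e)}.$$

Apply the Cauchy–Schwarz inequality and sum over $v$. The left side of (S6) is at most $2\Lambda S$, where
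$$S=\sum_{z'}\frac{\operatorname{Cov}(F,\beta_{z'})^2}{\mathbb E\beta_{z'}}.$$
Sites with $\mathbb E\beta_{z'}=0$ are omitted. With $y_{z'}=\operatorname{Cov}(F,\beta_{z'})/\mathbb E\beta_{z'}$, Proposition S1.5(c) gives
$$S=\operatorname{Cov}\Big(F,\sum_{z'}y_{z'}\beta_{z'}\Big)\le\sqrt{S\operatorname{Var}F}.$$
This proves (S6).

**Step 2.** Now work under the full link measure. Proposition S1.5(b) and (S6) give
$$\operatorname{Var}G(X_t)\le\frac{2\Lambda}\kappa\,\mathbb E\operatorname{Var}(F\mid X_t)=\frac{2\Lambda}\kappa\big(\operatorname{Var}F-\operatorname{Var}G(X_t)\big).$$
Hence $\operatorname{Var}G(X_t)\le\varrho\operatorname{Var}F$.

The smoothing law is Markov. Iteration shows that $F_1=\mathbb E[h(X_T)\mid X_1]$ has variance at most $\varrho^{T-1}\operatorname{Var}_{\pi_T^x}(h)$. The function $F_1$ does not depend on $x$. Applying (S6) at $t=0$ to $F_1$ proves the first claim. The second follows by changing one initial target at a time. ∎

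### S2.2. Proof of Theorem 3.3

Let $t_0=\max(0,T-r-1)$. Let $\nu_{t_0}$ be any law on $\{0,\dots,M\}^V$, with $\nu_{t_0}=\delta_x$ if $t_0=0$. For $t>t_0$, put $\nu_t=\mathsf C_t\mathsf B_t\mathsf P_t\nu_{t-1}$.

**Step 1.** We show that
$$\|\nu_T-\pi_T\|_J\le2\delta_r(J).\tag{S7}$$

Set $B_{t_0}=V$. For $t>t_0$, let $B_t$ be the cluster that contains $J^{r+2}$. Under $\nu_{t-1}$, the counts inside and outside $B_{t-1}$ are independent. The predicted counts in $B_t$ are therefore a sum of three independent vectors: the arrivals from $B_{t-1}$, the Poisson entries, and the arrivals $Z_t$ from outside $B_{t-1}$.

It follows that the $B_T$-marginal of $\nu_T$ is the exact filter of a model on the cell sets $B_t$, with a random initial state and independent extra arrivals $Z_t$. It is thus a mixture of the filters obtained by fixing the initial state and the $Z_t$.

Fix these values. A move out of $B_t$ now counts as an exit, so $q_t(u)$ is replaced by $1-\sum_{v\in B_t}p_t(u,v)\ge q_t(u)$. The extra arrivals multiply the generating function in Lemma S1.2 by $\prod_v\zeta_v^{Z_t^v}$. The same expansion gives a link measure with offsets $i^0_{(t,v)}=Z_t^v$. Its activities are at most those in (3).

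Since $J^{r+2}\subseteq B_t$, the exit probabilities are unchanged on $J^{r+1}$. Hence $b'_t$ is unchanged on $J^r$, and $Z_t$ vanishes there. So this link measure agrees with $\mu_U$ inside $U$.

Apply Proposition S1.6 both to this measure and to the link measure of the original model. The triangle inequality and averaging give (S7). Taking $\nu_{t_0}=\widetilde\pi_{t_0}$ proves the bias bound.

**Step 2.** Let $c_0=\iota^{2M}e^{-1/\iota}/M!$. For a cluster $B$, any $n\in\{0,\dots,M\}^B$ is produced if all targets in $B^1$ leave and the entries equal $n$. Thus, starting from any law on $\{0,\dots,M\}^V$, the predicted marginal $\rho$ on $B$ satisfies $\rho(n)\ge c_0^\Delta$.

Let $w$ be the product of the potentials in $B$. For any law $\rho'$ of the counts in $B$,
$$\|\mathsf C_t\rho-\mathsf C_t\rho'\|\le\frac{2\sum_nw(n)|\rho(n)-\rho'(n)|}{\rho(w)}\le2c_0^{-\Delta}\sup_n|\rho(n)-\rho'(n)|.$$
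This remains true when $\rho'(w)=0$, since the middle expression is then $2$. Moreover, summing the variances of the atoms gives $\mathbb E\sup_n|\mathsf S^N\rho'(n)-\rho'(n)|^2\le1/N$.

Take $\nu_{t_0}=\widehat\pi_{t_0}$, and put
$$E_t=\max_{B\in\mathcal B_t}\big(\mathbb E\|\widehat\pi_t-\nu_t\|_B^2\big)^{1/2},\qquad E_{t_0}=0.$$
At most $\Delta$ clusters of the previous partition meet $B^1$, and total variation is subadditive over products. Hence
$$E_t\le2c_0^{-\Delta}\big(N^{-1/2}+\Delta E_{t-1}\big).$$
There are at most $r+1$ steps, so $E_T\le(4\Delta c_0^{-\Delta})^{r+1}N^{-1/2}$. Combining this with (S7) completes the proof. ∎

### S2.3. Proof of Theorem 3.4

The window has at most $D$ sites. In (2), the first ratio is an average of $\psi(n,o+1)/\psi(n,o)$, and the second is an average of $n-i$. Therefore
$$\Pi_e\le\bar\Pi_e:=\lambda_eM(M+\epsilon).$$
Since $2\Lambda(M+\epsilon)\le\Theta$, the $\bar\Pi_e$ sum to at most $M\Theta$ over the edges into a site. The same holds for the edges out of it.

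**Step 1.** Adding links one at a time gives $\bar\mu_U(\ell)\le\bar\mu_U(0)\prod_e\bar\Pi_e^{\ell_e}/\ell_e!$. Summing over $\ell$ yields
$$\operatorname{KL}(\delta_0\mid\bar\mu_U)=-\log\bar\mu_U(0)\le M\Theta D.\tag{S8}$$
By Proposition S1.7 and Pinsker's inequality, $r$ ideal rounds leave an error of at most $\sqrt{2M\Theta D}\,\exp(-\theta^\Theta r/2)$.

**Step 2.** Given the frozen links $\ell^0$, the process in step 2(b) of Algorithm 1 is reversible for $\bar\mu_U^{\ell^0,\theta}$. One link affects $\Pi_e$ only on edges that share an endpoint with it. Also, the support of $\bar\mu_U$ is closed under deleting links. Passing through $\ell\wedge\ell'$ therefore gives
$$\theta\sum_e|\Pi_e(\ell)-\Pi_e(\ell')|\le4M\Theta\theta\,|\ell-\ell'|_1=\tfrac12|\ell-\ell'|_1.$$

Couple the process with a stationary copy. Delete common links simultaneously, and couple additions maximally on each edge. Each discrepancy disappears at rate $1$, so the expected distance decays at rate at least $1/2$. Initially it equals the stationary mean number of unfrozen links, which is at most $\theta M\Theta D=D/8$.

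Each round thus differs from an ideal round by at most $De^{-r/2}/4$ in $\|\cdot\|$.

**Step 3.** Step 3 of the algorithm samples the terminal counts exactly, given the links. By Proposition S1.6 and Steps 1 and 2, the law of one particle is within
$$\delta_r(J)+\sqrt{2M\Theta D}\,e^{-\theta^\Theta r/2}+rDe^{-r/2}$$
of the $J$-marginal of $\pi_T$. This is at most $C\operatorname{card}(J^{r+1})e^{-r/C}$. The particles are independent, so sampling adds at most $N^{-1/2}$.

For the cost, propose additions at rates $\theta\bar\Pi_e$ and accept them with probability $\Pi_e/\bar\Pi_e$. The total proposal rate is at most $D/8$. An alias table, built in the initial pass, selects an edge in constant time.

The formula
$$\epsilon^{-o}\psi(n,o)=\sum_{j\le n}\binom nj\,o(o-1)\cdots(o-j+1)\,\epsilon^{-j}$$
allows $\Pi_e$ to be evaluated in $O(M^2)$ operations. In step 2(b) there are no more deletions than additions, and at most $MD$ links are ever present. A round therefore costs $O(M^2rD)$ in expectation, and each particle uses $r$ rounds. ∎

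**A variant with polynomial constants.** Run step 2(b) once, with nothing frozen and with $\theta$ replaced by $1$. By Proposition S1.5(a), this process has spectral gap at least $1/\Theta$. By (S8), its distance from $\bar\mu_U$ after a duration $\tau$ is at most $\exp(M\Theta D/2-\tau/\Theta)$. It makes at most $M\Theta D\tau$ proposals in expectation.

### S2.4. Proof of Theorem 3.5

Part (a) follows from the product rule stated in Subsection 4.1.

For (b), we use the following result of Berman et al. (2003). Consider 3-CNF formulas with $m$ variables in which each literal occurs at most twice. Let $\mathrm{OPT}$ be the largest number of clauses that can be satisfied simultaneously. There is a universal $c_*>0$ such that estimating $\mathrm{OPT}$ within $c_*m$ is NP-hard. Such a formula has at most $4m$ clauses.

**Step 1.** For $n,n'\in\mathbb N^k$, let $[n,n']$ be the smallest lattice box that contains both. A *tilt* of $w$ is its product with the exponential of an affine function. Call two points $n^0,n^1$ of the support a *switch* if $|n^0-n^1|_1\ge2$ and some tilt is maximized on $[n^0,n^1]$ exactly at these two points.

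We show that a switch exists. Suppose not. Then two facts hold for points $n,n'$ of the support.

(i) If $|n-n'|_1\ge2$, then $[n,n']$ contains a third point of the support. Otherwise, a tilt that equalizes the two values gives a switch.

(ii) If $|n-n'|_1=2$, then $w(y)w(y')\ge w(n)w(n')$. Here $y,y'$ are the other points of the box, with $y=y'$ when it is a segment.

To prove (ii), tilt so that the values at $n$ and $n'$ are $1$. If $y\ne y'$, we can still multiply the value at $y$ by any positive number while dividing the value at $y'$ by it. If the inequality failed, both values could be made less than $1$, giving a switch.

By (i) and induction, any two points of the support are joined within it by a shortest lattice path. By (ii), consecutive steps of such a path can be interchanged. So the support contains the box spanned by any two of its points, and it is therefore a box.

Applying (ii) to both diagonals of each unit square shows that the mixed differences of $\log w$ vanish. Applying it to segments gives concavity in each coordinate. Thus $w$ is a product of log-concave functions, a contradiction.

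**Step 2.** Fix a switch $n^0,n^1$. We shall choose an integer $R\ge2$, then $T\ge2$, then a small rational $\iota>0$, all depending only on $w$.

There is $\vartheta<1$ with the following property. For every small $\iota$, some rational tilt $\widehat w$ of $w$, restricted to $[n^0,n^1]$, lies in $[1-\iota,1]$ at $n^0$ and $n^1$ and is at most $\vartheta$ elsewhere.

*Cells.* Each variable has a register of $k$ cells. Register cell $j$ starts with $\min(n^0_j,n^1_j)$ targets. It has $|n^1_j-n^0_j|$ side cells, each starting with one target. Each clause has one cell, initially empty. Thus $\operatorname{card}(V)\le(k+kM+4)m$.

*Ports.* Each side cell and its register cell form a pair of ports. If $n^1_j>n^0_j$, the register cell is the positive port and the side cell is the negative port. If $n^1_j<n^0_j$, the roles are reversed. Counting a register cell once for each of its side cells, a variable has at least two ports of each sign. Give each occurrence of a literal its own port of the matching sign, and join that port to the clause cell.

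*Motion.* Set $q_t=b_t=\iota$ everywhere. A target that does not leave stays in its cell, with two exceptions. At step $1$, a target in a side cell moves to its register cell with probability $1/2$. At step $T$, a target in a port chooses uniformly among its own cell and the at most two clause cells joined to it.

*Potentials.* At times $1,\dots,T-1$, each register carries $\widehat w$, and clause cells must be empty. At time $T$, the count in register cell $j$ must lie between $n^0_j$ and $n^1_j$, and clause cells carry $R^n\mathbf 1\{n\le1\}$. Side cells always carry $\mathbf 1\{n\le1\}$. Finally, multiply every one-cell potential by $(1-\iota)^{n(n-1)/2}$.

This is a $w$-model of bounded degree, with $\kappa=\iota$ and $\Lambda=(M+4)/\iota^2$.

**Step 3.** Consider a history of the unweighted motion. Let $\Xi$ be the product of all its potentials, and let $S$ be the number of occupied clause cells at time $T$. Let $N_1$ be the total number of entering targets. Let $N_2$ be the number of registers that avoid $\{n^0,n^1\}$ at all times $1,\dots,T-1$.

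Suppose that $\Xi>0$, that no target enters the cells of some variable from outside the system, and that its register equals $n^1$ at one of these times. Its negative side cells are then empty. Its negative register cells hold the minimum count, which they must still hold at time $T$. So this variable sends targets only through positive ports. In the same way, a register that visits $n^0$ sends targets only through negative ports.

A variable occurs in at most four clauses. Hence, whenever $\Xi>0$,
$$S\le\mathrm{OPT}+4(N_1+N_2),\qquad \Xi\le R^S\vartheta^{(T-1)N_2}.$$
Choose $T$ so that $\vartheta^{T-1}\le R^{-8}$. The variable $N_1$ is Poisson with mean $\iota T\operatorname{card}(V)$. So, for small $\iota$,
$$\mathbb E[\Xi R^S]\le R^{2\mathrm{OPT}}\,\mathbb E R^{8N_1}\le2^mR^{2\mathrm{OPT}},\qquad \mathbb E[\Xi R^{-S}]\le1.$$

An optimal assignment gives a history with no entries or exits, in which each satisfied clause receives exactly one target. There are at most $kMm$ targets. Given survival, each makes its two prescribed choices with probability at least $1/6$. Apart from $R^{\mathrm{OPT}}$, the remaining factors are at least $e^{-C\iota m}$, with $C$ depending only on $k,M,T$. For small $\iota$, therefore,
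$$\mathbb E\,\Xi\ge2^{-m}6^{-kMm}R^{\mathrm{OPT}}.$$

It follows that $\pi_T(R^{\pm(S-\mathrm{OPT})})\le(4\cdot6^{kM})^m$. By Jensen's inequality,
$$|\pi_T(S)-\mathrm{OPT}|\le\frac{m\log(4\cdot6^{kM})}{\log R}\le\frac{c_*m}4,$$
provided that $R$ was chosen large enough.

Take $\varepsilon_0=c_*/32$. An algorithm as in (b) estimates $\pi_T(S)$ with mean absolute error at most $4m\varepsilon_0=c_*m/8$. By Markov's inequality, it estimates $\mathrm{OPT}$ within $c_*m$ with probability at least $3/4$. This gives NP ⊆ BPP, and hence NP = RP. ∎
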